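# MAXISETS, MIXTURES AND FANO'S METHOD FOR DENSITY ESTIMATION ON $\mathbb R$

Claude

*Autonomous unpublished manuscript*

*We ask which sets of densities on $\mathbb R$ can be estimated at a given rate by some procedure, for the $L_p$-risk with $1<p<\infty$. Take any class bounded in a Besov space $\mathcal B^s_{p,\infty}$, $s>0$, with no assumption on supports, tails or convexity. We prove that its minimax risk is determined by the largest distance between two subsets carrying indistinguishable mixtures, up to logarithmic factors in the risk and in the sample size, and up to a remainder of any prescribed polynomial order. This describes, up to a logarithmic factor, the sets of densities of positive Besov regularity which lie in a maxiset with a polynomial rate. We then show that mixtures cannot be avoided on $\mathbb R$, even for convex classes. For $p=2$ and every $s>0$, we build a compact convex class of $s$-Hölder densities whose minimax risk is $n^{-s/(2s+2)}$ up to logarithms. For this class, no reduction to pairwise separated hypotheses, by Fano's lemma or otherwise, gives a lower bound of larger order than $n^{-1/2}\log n$.*

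Key words: density estimation, Fano's lemma, fuzzy hypotheses, maxiset theory, minimax theory, noncompact support, random partitions.

Mathematics Subject Classification: 62G07, 62C20, 62G10, 62G20.

## 1. Introduction

The maxiset of a procedure is the set of all functions that it estimates at a prescribed rate (Cohen, DeVore, Kerkyacharian and Picard [7], Kerkyacharian and Picard [14]). Autin [1] carried this notion over to densities with arbitrary support. For a Besov loss and a range of rates, he found the largest maxiset among the rules which discard small empirical wavelet coefficients. He also showed that the maxiset of the data-driven rule of Juditsky and Lambert-Lacroix [13] contains it. Other families of rules have ideal maxisets of their own, see Autin, Freyermuth and von Sachs [2]. Each of these results is relative to a family of rules. Two questions remain when the family is removed. Which sets lie in the maxiset of *some* procedure? Does the answer depend on the compactness of the support?

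The first question requires the minimax risk of an arbitrary class. The entropy theory of Le Cam [15], Birgé [3] and Yang and Barron [22] addresses it mainly for losses comparable to the Hellinger distance. For the $L_2$-loss, Shrotriya and Neykov [20] prove that Fano's lemma gives the exact order for every convex class of uniformly bounded densities on a compact set, provided one member is bounded away from zero. For real functionals, Donoho and Liu [9] reduce estimation to tests between two composite hypotheses. On $\mathbb R$, the $L_p$-loss is not comparable to the Hellinger distance, and Besov balls have infinite entropy. Rates have been obtained for particular smoothness scales, where the unbounded support creates a new regime (see [13], Reynaud-Bouret, Rivoirard and Tuleau-Malot [19], and Goldenshluger and Lepski [11]).

We prove three results. Let $R_n(\mathcal F)$ be the minimax $L_p$-risk of a class $\mathcal F$, with $1<p<\infty$. Let $\tau_n(\mathcal F)$ be the best separation available to the method of two fuzzy hypotheses (Tsybakov [21], Section 2.7).

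First, this method is complete up to logarithms. For *every* class $\mathcal F$ of densities on $\mathbb R$ which is bounded in $\mathcal B^s_{p,\infty}$ for some $s>0$, and every $\kappa\ge1$,
$$\tfrac18\,\tau_n(\mathcal F)\le R_n(\mathcal F),\qquad R_{\lceil Cn\log^2n\rceil}(\mathcal F)\le C\log n\,\big(\tau_n(\mathcal F)+n^{-\kappa}\big).$$
The proof goes through a statement valid in any dominated i.i.d. model and for any distance with finite covering number $N$. Tests with a constant error probability can be turned into an estimator at a cost which is a power of $\log\log N$. The union bound of the Le Cam–Birgé construction would cost $\log N$, which is a power of $n$ in nonparametric problems.

Secondly, we answer the first question up to a logarithmic factor in the rate. A set of densities of positive Besov regularity lies in a maxiset for the rate $n^{-a}$ if and only if it is a countable union of classes with $\tau_n=O(n^{-a})$. So this criterion does not depend on the support.

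Thirdly, the support does matter for the more familiar reduction to pairwise separated hypotheses. For $p=2$ and each $s>0$, we construct a compact convex class of $s$-Hölder densities on $\mathbb R$ which is, up to logarithms, as hard to estimate as a whole Hölder ball. Yet any finite subfamily separated by $Cn^{-1/2}\log n$ can be identified with error probability at most $1/n$. Hence the theorem of [20] has no analogue on $\mathbb R$, even at the level of exponents.

Several tools come from elsewhere. The random partitions of Section 4.1 are a variant of those of Calinescu, Karloff and Rabani [5] and Mendel and Naor [18]. Random splitting of a family of hypotheses is familiar in property testing (Goldreich, Goldwasser and Ron [12]). Random hashing is due to Carter and Wegman [6]. The selection rule of Lemma 4.2 follows the idea of Dembo and Peres [8]. Section 5 has a counterpart in multiclass learning, where an infinite set of labels defeats the classical obstruction (Brukhim *et al.* [4]), although our construction is different.

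Section 2 describes the model, and Section 3 introduces maxisets and the two lower bounds. Section 4 contains the first two results, and Section 5 the third. The lemmas are proved in Section 6.

## 2. Density Estimation Model

We observe independent random variables $X_1,\dots,X_n$ with unknown density $f$ on $\mathbb R$, and we fix $1<p<\infty$. Estimators and tests may be randomized. Let $\Pi_jf$ be the function obtained by averaging $f$ on each interval $[k2^{-j},(k+1)2^{-j})$, $k\in\mathbb Z$.

**Definition 2.1.** For $\sigma,\rho>0$, the class $\mathcal D(\sigma,\rho)$ consists of the densities $f$ such that
$$\|f\|_p\le\rho\qquad\text{and}\qquad\|f-\Pi_jf\|_p\le\rho\,2^{-j\sigma}\quad\text{for all }j\ge0.$$
The union of these classes is denoted by $\mathcal D$.

**Remark 2.1.** We have $\|f-\Pi_jf\|_p\le2\sup_{|u|\le2^{-j}}\|f(\cdot+u)-f\|_p$. So every set of densities which is bounded in $\mathcal B^s_{p,\infty}(\mathbb R)$, for some $s>0$, lies in one class $\mathcal D(\sigma,\rho)$. The same holds for Hölder balls, because $\|g\|_p^p\le\|g\|_\infty^{p-1}\|g\|_1$. The maxisets computed in [1] are subsets of $\mathcal D$. No tail condition is involved.

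The letters $C$ and $c$ stand for positive constants whose values may change, and $n\ge2$ in all rates.

## 3. Maxiset Point of View

### 3.1. Maxisets and minimax risks.

For a procedure $\hat f=(\hat f_n)$, a rate $r_n$ and a class $\mathcal F$, we write
$$MS(\hat f,r_n)=\Big\{f:\ \sup_n r_n^{-p}\,\mathbb E_f\|\hat f_n-f\|_p^p<\infty\Big\},\qquad R_n(\mathcal F)=\inf_{\hat f_n}\sup_{f\in\mathcal F}\big(\mathbb E_f\|\hat f_n-f\|_p^p\big)^{1/p}.$$
We shall need the minimax theorem in the following form.

**Lemma 3.1.** *Let $\mathcal F$ be a set of densities with respect to a $\sigma$-finite measure. Let $\mathcal A$ be a closed bounded convex subset of a separable reflexive Banach space. Suppose that, for each $f\in\mathcal F$, the loss is a bounded, convex and continuous function of the action in $\mathcal A$. If every finitely supported prior on $\mathcal F$ has Bayes risk at most $b$, then some $\mathcal A$-valued rule has risk at most $b$ at every $f\in\mathcal F$.*

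### 3.2. Two lower bounds.

For a prior $\pi$ on $\mathcal F$, let $\mathbb P^n_\pi=\int\mathbb P_f^{\otimes n}\,\pi(df)$. The total variation distance is normalized to lie in $[0,1]$.

**Definition 3.1.** Let $d$ be a pseudo-distance on $\mathcal F$. Two finite nonempty sets $A,A'\subset\mathcal F$ are *$n$-confusable* if there are priors $\pi$ on $A$ and $\pi'$ on $A'$ such that $\mathrm{TV}(\mathbb P^n_\pi,\mathbb P^n_{\pi'})\le1/2$. We set
$$\tau_n(\mathcal F,d)=\sup\Big\{\min_{f\in A,\ g\in A'}d(f,g):\ A\text{ and }A'\text{ are }n\text{-confusable}\Big\}.$$
When $d$ is the $L_p$-distance, we write $\tau_n(\mathcal F)$.

**Definition 3.2.** For $f_1,\dots,f_M\in\mathcal F$, $M\ge2$, let $e_n$ be the infimum of $\max_i\mathbb P_{f_i}(\hat\imath\ne i)$ over all rules $\hat\imath$ based on $n$ observations. We set
$$m_n(\mathcal F)=\sup_{M,\ f_1,\dots,f_M}\ \tfrac12\,e_n^{1/p}\,\min_{i\ne i'}\|f_i-f_{i'}\|_p.$$

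Thus $m_n$ is the best bound given by the general reduction scheme of [21], Section 2.2. Le Cam's two-point inequality, Fano's lemma and their refinements all bound $e_n$ from below. Applied to separated families, they cannot give more than $m_n$.

Both quantities are classical lower bounds:
$$R_n(\mathcal F)\ge m_n(\mathcal F),\qquad R_n(\mathcal F)\ge\tau_n(\mathcal F)/8.\tag{3.1}$$
Indeed, choose the hypothesis closest to $\hat f_n$. An error forces a loss of at least half the separation. For confusable sets, the error probability is at least $1/4$ under some $f\in A\cup A'$.

## 4. Maxisets of Arbitrary Procedures

### 4.1. From tests to estimators.

In this subsection the sample space is arbitrary, and $B(f,r)$ denotes a closed ball for $d$.

**Theorem 4.1.** *Let $\mathcal F$ be a set of densities with respect to a $\sigma$-finite measure, $d$ a pseudo-distance on $\mathcal F$, and $\delta>\tau_n(\mathcal F,d)$. Suppose that $\mathcal F$ is covered by at most $N$ balls of radius $\delta$ centered in $\mathcal F$, where $N\ge2$. Put $L=\lceil\log_2(2\log N)\rceil$. Then, for every integer $k\ge1$, there is an estimator $\hat f$ with values in $\mathcal F$, based on $Lkn$ observations, such that*
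$$\sup_{f\in\mathcal F}\mathbb P_f\big(d(\hat f,f)>2(L+1)\delta\big)\le32\,L\,e^{-k/18}.$$

*Proof.* Put $\eta=e^{-k/18}$. The first ingredient is that any number of separated sets can be told apart, at no cost depending on their number.

**Lemma 4.1.** *Let $(A_c)$ be a finite family of subsets of $\mathcal F$ such that $d(f,g)\ge\delta>\tau_n(\mathcal F,d)$ whenever $f$ and $g$ belong to sets with different indices. There is a probability vector $q=(q_c)$, computed from $kn$ observations, such that $\mathbb E_f\,q_c\ge1-4\eta$ for every $c$ and every $f\in A_c$.*

Let $\mathcal C$ be the set of centers of the covering. We update a probability $\nu$ on $\mathcal C$ so that the mass of a ball around the true density is essentially replaced by its square root, while the radius increases by $\delta$.

*Random cells.* Fix $r\ge\delta$ and a probability $\nu$ which charges every center. Let $\omega$ be the order in which the centers first appear in an i.i.d. sequence drawn from $\nu$. Let $c_\omega(f)$ be the first center lying in $B(f,r+\delta)$, and put
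$$A_c^\omega=\{f\in\mathcal F:\ c_\omega(f)=c,\ d(f,c)\le r\}.$$
Suppose that $f\in A^\omega_c$, $g\in A^\omega_{c'}$, and $c$ precedes $c'$. Then $d(g,c)>r+\delta$, so that $d(f,g)>\delta$. Lemma 4.1 therefore gives a probability vector $q^\omega$ on $\mathcal C$ for each of the finitely many orders $\omega$.

*The update.* Use $kn$ new observations, the same ones for all $\omega$, and set
$$\nu'=\sum_\omega\mathbb P(\omega)\,q^\omega,\qquad\nu^+=\tfrac12(\nu+\nu').$$
Let $f$ be the true density, and put $u=\nu(B(f,r))>0$ and $v=\nu(B(f,r+\delta))$. The center $c_\omega(f)$ has the law $\nu$ conditioned on $B(f,r+\delta)$. So the set $\Omega_f$ of orders for which $f$ belongs to a cell has probability $u/v$. Consequently
$$\nu'(B(f,r))\ge\sum_{\omega\in\Omega_f}\mathbb P(\omega)\,q^\omega_{c_\omega(f)}=\frac uv\,(1-Y),$$
where $Y\ge0$ and $\mathbb E_fY\le4\eta$. By Markov's inequality, $Y\le1/8$ with probability at least $1-32\eta$. On this event,
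$$\nu^+(B(f,r+\delta))\ge\frac12\Big(v+\frac{7u}{8v}\Big)\ge\sqrt{7u/8}.\tag{4.1}$$

*Iteration.* Start from the uniform probability $\nu_0$. For $0\le i<L$, obtain $\nu_{i+1}$ from $\nu_i$ by the update with $r=(i+1)\delta$. Put $u_i=\nu_i(B(f,(i+1)\delta))$, so that $u_0\ge1/N$. We apply (4.1) conditionally on the past. With probability at least $1-32L\eta$, we have $\frac87u_{i+1}\ge(\frac87u_i)^{1/2}$ for all $i<L$. Then
$$u_L\ge\tfrac78\,N^{-2^{-L}}\ge\tfrac78\,e^{-1/2}>\tfrac12.$$

Let $\hat f$ be a member of $\mathcal F$ with $\nu_L(B(\hat f,(L+1)\delta))>1/2$, and a fixed member if there is none. This choice can be made as a function of the collection of subsets of $\mathcal C$ of mass greater than $1/2$, so it is measurable. On the above event, the balls of radius $(L+1)\delta$ around $f$ and $\hat f$ have a center in common. The result follows. $\square$

**Remark 4.1.** Let $\Theta$ be any map, linear or not, from $\mathcal F$ to a normed space of dimension $D$, whose image has diameter $\Delta<\infty$. Theorem 4.1 applies to $d(f,g)=\|\Theta f-\Theta g\|$, with $L\le C\big(1+\log D+\log\log(3+\Delta/\delta)\big)$. This is a vector counterpart of the reduction to composite tests in [9].

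### 4.2. Noncompactly supported densities.

On $\mathbb R$, the covering number may be infinite. We remove it by folding the line at random onto a bounded interval. Only the target is folded, and the observations are left unchanged.

**Theorem 4.2.** *Let $1<p<\infty$, $\sigma,\rho>0$ and $\kappa\ge1$. There is a constant $C=C(p,\sigma,\rho,\kappa)$ such that, for every nonempty $\mathcal F\subset\mathcal D(\sigma,\rho)$ and every $n\ge2$,*
$$\tfrac18\,\tau_n(\mathcal F)\le R_n(\mathcal F)\qquad\text{and}\qquad R_{\lceil Cn\log^2n\rceil}(\mathcal F)\le C\log n\,\big(\tau_n(\mathcal F)+n^{-\kappa}\big).$$

*Proof.* The first inequality is in (3.1). For the second, put $\varepsilon=n^{-\kappa}$.

*Step 1: Sparse approximation.* Let $j\ge0$ be the smallest integer with $\rho2^{-j\sigma}\le\varepsilon/2$. Put
$$h=2^{-j},\qquad\gamma=h\,(\varepsilon/2)^{p/(p-1)}.$$
Let $S(f)$ be the set of dyadic intervals of length $h$ to which $f$ gives mass at least $\gamma$. It has at most $1/\gamma$ elements. Let $\tilde f$ be equal to $\Pi_jf$ on these intervals and to $0$ elsewhere. Since $f$ has total mass one,
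$$\|\Pi_jf-\tilde f\|_p^p\le h^{1-p}\gamma^{p-1}=(\varepsilon/2)^p.$$
Hence $\|f-\tilde f\|_p\le\varepsilon$ for all $f\in\mathcal F$.

*Step 2: Folding.* Fix a prior with finite support $\mathcal F_0\subset\mathcal F$, and put $Q=\lceil2\gamma^{-2}\varepsilon^{-p}\rceil$. Let $H$ send each interval of $\bigcup_{f\in\mathcal F_0}S(f)$, independently and uniformly, to one of the $Q$ dyadic intervals of length $h$ in $[0,Qh)$. For any $f,g\in\mathcal F_0$,
$$\mathbb P\big(H\text{ is not injective on }S(f)\cup S(g)\big)\le\frac{2}{\gamma^2Q}\le\varepsilon^p.\tag{4.2}$$

Let $\mathcal F_H$ be the set of $f\in\mathcal F_0$ such that $H$ is injective on $S(f)$. For $f\in\mathcal F_H$, let $Hf$ be the step function on $[0,Qh)$ obtained by moving the pieces of $\tilde f$ according to $H$. We claim that, on $\mathcal F_H$,
$$d_H(f,g):=\|Hf-Hg\|_p\le\|\tilde f-\tilde g\|_p,\tag{4.3}$$
with equality if $H$ is injective on $S(f)\cup S(g)$. Indeed, two intervals of this union can have the same image only if one is in $S(f)\setminus S(g)$ and the other is in $S(g)\setminus S(f)$. If the two heights are $x,y\ge0$, folding replaces the contribution $h(x^p+y^p)$ by $h|x-y|^p$, which is not larger.

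By (4.3) and Step 1, whenever $\mathcal F_H$ is nonempty,
$$\tau_n(\mathcal F_H,d_H)\le\tau_n(\mathcal F)+2\varepsilon<\delta:=\tau_n(\mathcal F)+3\varepsilon.$$
The function $Hf$ is described by $Q$ numbers in $[0,1/h]$. A grid of mesh $\varepsilon(Qh)^{-1/p}$ shows that $\mathcal F_H$ is covered by at most $N$ balls of radius $\delta$ centered in $\mathcal F_H$, with $\log N\le n^C$. This bound depends neither on $H$ nor on the prior.

We apply Theorem 4.1, where now $L\le C\log n$, with $k\le C\log n$ such that $32Le^{-k/18}\le\varepsilon^p$. Put $n'=Lkn$ and $r=2(L+1)\delta$. We get estimators $\hat f_H$, based on $n'$ observations, such that
$$\mathbb P_f\big(d_H(\hat f_H,f)>r\big)\le\varepsilon^p\qquad\text{for all }f\in\mathcal F_H.\tag{4.4}$$

*Step 3: Unfolding.* Draw $\mathbf f$ from the prior, and draw a sample $X$ of size $n'$ from $\mathbf f$. Let $\mathbf f'$ be a second draw from the posterior, independent of $\mathbf f$ given $X$. Take $H$ independent of $(\mathbf f,\mathbf f',X)$.

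The triples $(\mathbf f,X,H)$ and $(\mathbf f',X,H)$ have the same law. By (4.2) and (4.4), with probability at least $1-3\varepsilon^p$, the map $H$ is injective on $S(\mathbf f)\cup S(\mathbf f')$ and both densities are within $r$ of $\hat f_H$ for $d_H$. The equality case of (4.3) then gives $\|\mathbf f-\mathbf f'\|_p\le2r+2\varepsilon$. By Jensen's inequality,
$$\mathbb E\,\big\|\mathbf f-\mathbb E(\mathbf f\mid X)\big\|_p^p\le\mathbb E\,\|\mathbf f-\mathbf f'\|_p^p\le(2r+2\varepsilon)^p+3(2\rho\varepsilon)^p.$$
This holds for every finitely supported prior. Lemma 3.1, applied to the ball of radius $\rho$ of $L_p(\mathbb R)$, gives $R_{n'}(\mathcal F)\le2r+2\varepsilon+6\rho\varepsilon$. Since $n'\le Cn\log^2n$ and the minimax risk is nonincreasing in the sample size, the theorem follows. $\square$

### 4.3. Sets contained in a maxiset.

We can now remove every restriction on the family of procedures.

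**Theorem 4.3.** *Let $1<p<\infty$, $a>0$ and $\mathcal G\subset\mathcal D$.*

1. *If $\mathcal G\subset MS(\hat f,n^{-a})$ for some procedure $\hat f$, then $\mathcal G$ is a countable union of classes $\mathcal G_i$, each of which satisfies $\tau_n(\mathcal G_i)=O(n^{-a})$.*
2. *If $\mathcal G$ is such a union, then $\mathcal G\subset MS\big(\hat f,\,n^{-a}(\log n)^{1+2a}\big)$ for some procedure $\hat f$.*

*Proof.* For part 1, let $\mathcal G_i$ be the set of $f\in\mathcal G$ such that $\mathbb E_f\|\hat f_n-f\|_p^p\le i^pn^{-ap}$ for all $n$. These sets cover $\mathcal G$, and $\tau_n(\mathcal G_i)\le8in^{-a}$ by (3.1).

For part 2, we intersect the classes with $\mathcal D(1/l,l)$, $l\ge1$. So we may assume that $\mathcal G_i\subset\mathcal D(\sigma_i,\rho_i)$. Theorem 4.2, with $\kappa\ge a$, gives $R_n(\mathcal G_i)=O\big(n^{-a}(\log n)^{1+2a}\big)$. We conclude by the following lemma. $\square$

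**Lemma 4.2.** *Let $r_n\ge cn^{-\kappa}$ for some $c,\kappa>0$. For $i\ge1$, let $\mathcal G_i\subset\mathcal D(\sigma_i,\rho_i)$ satisfy $R_n(\mathcal G_i)=O(r_n)$. Then $\bigcup_i\mathcal G_i\subset MS(\hat f,r_n)$ for some procedure $\hat f$.*

## 5. On the Necessity of Mixtures

On a compact set, under the conditions of [20] recalled in the Introduction, separated families give the order of the $L_2$-risk of every convex class. We show that this fails on $\mathbb R$. Throughout this section, $p=2$ and $|\cdot|$ denotes the $\ell_2$-norm.

**Theorem 5.1.** *Let $s>0$ and $a=s/(2s+2)$. There is a convex class $\mathcal F$ of densities on $\mathbb R$, bounded in the Hölder space $C^s(\mathbb R)$ and compact in $L_1\cap L_2$, such that for all $n\ge2$*
$$\frac{c\,n^{-a}}{\log^2n}\le R_n(\mathcal F)\le Cn^{-a}\qquad\text{and}\qquad m_n(\mathcal F)\le\frac{C\log n}{\sqrt n}.\tag{5.1}$$
*Moreover, for $b>a$, no procedure satisfies $\mathcal F\subset MS(\hat f,n^{-b})$.*

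Note that $a<1/2$, and that $n^{-a}$ is, up to logarithms, the rate over a whole Hölder ball on $\mathbb R$ [13]. The last assertion shows that $\tau_n$ cannot be replaced by $m_n$ in Theorem 4.3, even for convex sets.

The class is made of a sequence of blocks whose entropies grow geometrically. The risk adds up the difficulties of many blocks. A separated family is too sparse to be difficult on more than $O(\log n)$ blocks at a time.

*Proof.* *Step 1: The class.* For $t\ge1$, let $\mathcal Z_t$ be the vector space of dimension $t2^t$ over the field with two elements. Put $\mathcal Z=\prod_t\mathcal Z_t$ and
$$w_t=\frac{c_0}{t\log^2(t+1)},\qquad\text{with $c_0$ such that }\sum_{t\ge1}w_t=\tfrac12.$$
In particular $tw_t\le w_1\le1/2$.

To a probability $\mu$ on $\mathcal Z$ we associate a law $P_\mu$ on a countable set of symbols. Draw $Z=(Z_t)$ from $\mu$. Then, independently of $Z$, choose one of the following outputs:

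- with probability $w_t$, $t\ge1$, the *direct* symbol $(t,Z_t)$;
- with probability $\frac1{2j(j+1)}$, $j\ge1$, the *coded* symbol of level $j$, namely $\big(j,(U_t,U_tZ_t)_{t\le2^j}\big)$, where the $U_t$ are independent uniform binary matrices of size $2^t\times t2^t$.

Assign distinct integers $k_\xi$ to the symbols $\xi$. Put $h_\xi=w_t^{1/(s+1)}$ if $\xi$ is a direct symbol of block $t$, and $h_\xi=1$ if $\xi$ is coded. Fix a $C^\infty$ density $\varphi$ supported in $[0,1]$, and let $\mathcal F$ be the set of all densities
$$f_\mu(x)=\sum_\xi P_\mu(\xi)\,h_\xi^{-1}\,\varphi\Big(\frac{x-k_\xi}{h_\xi}\Big).$$
Observing a draw from $f_\mu$ is equivalent to observing a symbol drawn from $P_\mu$.

The class is convex, since $\mu\mapsto f_\mu$ is affine. It is bounded in $C^s$, since the bumps are disjoint and $P_\mu(\xi)\le h_\xi^{s+1}\le1$. Each $P_\mu(\xi)$ is weakly continuous in $\mu$, and finitely many symbols carry almost all the mass, uniformly in $\mu$. So $\mathcal F$ is compact in $L_1$, and also in $L_2$ because it is uniformly bounded.

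Let $\mu_t$ be the law of $Z_t$, and let $y(\mu)$ be the vector of probabilities of the coded symbols. Put $\lambda_t^2=w_t^{1+2a}$, so that $\lambda_t^2\le w_t$. Then $\|f_\mu-f_\nu\|_2=\|\varphi\|_2\,\Delta(\mu,\nu)$, where
$$\Delta(\mu,\nu)^2=\sum_{t\ge1}\lambda_t^2\,|\mu_t-\nu_t|^2+|y(\mu)-y(\nu)|^2.\tag{5.2}$$

*Step 2: The minimax risk.* Estimate $P_\mu(\xi)$ by its empirical frequency, except for the direct symbols of the blocks with $w_t<1/n$, which are estimated by $0$. The squared risk is at most $\|\varphi\|_2^2$ times
$$\frac1n+\sum_t\lambda_t^2\min\Big(1,\frac1{nw_t}\Big)\le\frac1n+n^{-2a}\sum_tw_t.$$
This gives the upper bound on $R_n(\mathcal F)$.

For the lower bound, let $\mu$ be the point mass at $z$, with $z$ uniformly distributed on $\mathcal Z$. Fix $t>n$. With probability at least $1-nw_t\ge1/2$, no direct symbol of block $t$ is observed. The data then impose at most $n2^t$ linear equations on $z_t$. So its posterior law is uniform on an affine space with at least two points, and the posterior variance of the vector $\mu_t$ is at least $1/2$. By (5.2),
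$$R_n(\mathcal F)^2\ge\tfrac14\|\varphi\|_2^2\sum_{t>n}w_t^{1+2a}\ge c\,n^{-2a}(\log n)^{-2-4a}.$$
Since $a<1/2$, this gives the lower bound in (5.1).

*Step 3: Preliminary estimates.* Let $n$ be large. Let $T=2^J$ be the smallest power of two such that $T\ge n$ and $\sum_{t>T}\lambda_t^2\le1/n$. Then $T\le n^C$. Put $\ell=\lceil\log_2(4nT)\rceil$, so that $\ell\le C\log n$ and $\ell<T$.

We call an observation *complete* if it is a coded symbol of level at least $J$. This happens with probability $1/(2J)$, and such an observation contains $(U_t,U_tZ_t)$ for all $t\le T$. We introduce:

- $\hat y$, the vector of empirical frequencies of the coded symbols;
- $\tilde x_t$, the empirical law of $Z_t$ among the direct symbols of block $t$;
- $\bar x_t$, the empirical law of the hidden variables $Z_t$ among the complete observations.

The empirical law of an empty sample is an arbitrary probability. The vector $\bar x_t$ is not observed, and is used only in the analysis.

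**Lemma 5.1.** *There is a constant $K=K(s)$ such that, for all large $n$ and all $\mu$, the following holds with probability at least $1-1/(2n)$, where $\varepsilon=Kn^{-1/2}\log n$:*
$$\sum_{t\le T}\lambda_t^2\big(|\bar x_t-\mu_t|+n^{-1/2}\big)^2+(\ell+1)\max_{t\le T}\lambda_t^2\,|\tilde x_t-\mu_t|^2+|\hat y-y(\mu)|^2\le\varepsilon^2.\tag{5.3}$$

We may assume that $\varepsilon^2\ge2/n$. Let $\mathcal M$ be any finite family of probabilities on $\mathcal Z$ which are pairwise $6\varepsilon$-separated for $\Delta$. We shall identify the true member $\mu\in\mathcal M$ with probability at least $1-1/n$.

*Step 4: Separated families are sparse.* For $1\le r\le T$, let $\Delta_r$ be defined as in (5.2), with the sum restricted to $r\le t\le T$. Put
$$\mathcal L_r=\{\nu\in\mathcal M:\ \Delta_r(\nu,\mu)\le2\varepsilon\}.$$
These lists depend on $\mu$ but not on the data. The blocks $t>T$ contribute at most $2/n\le\varepsilon^2$ to (5.2). So two distinct members $\nu,\nu'$ of $\mathcal L_r$ satisfy
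$$\sum_{t<r}\lambda_t^2\,|\nu_t-\nu'_t|^2\ge36\varepsilon^2-16\varepsilon^2-\varepsilon^2=19\varepsilon^2.\tag{5.4}$$
In particular $\mathcal L_1=\{\mu\}$.

If $\lfloor n\nu_t(z)\rfloor=\lfloor n\nu'_t(z)\rfloor$ for all $z\in\mathcal Z_t$, then $|\nu_t-\nu'_t|^2\le2/n$. By (5.4), this cannot hold for all $t<r$. In block $t$, the rounded vector takes at most $(\#\mathcal Z_t+1)^n\le2^{2nt2^t}$ values. Therefore
$$\log_2\#\mathcal L_r\le2nT\,2^r.\tag{5.5}$$

We say that $z\in\mathcal Z_t$ is *heavy* for $\nu$ if $\nu_t(z)\ge1/n$. There are at most $n$ such points. The other points contribute at most $1/n$ to $|\nu_t|^2$.

For $\ell<t\le T$, let $\mathcal H_t$ be the set of points of $\mathcal Z_t$ which are heavy for some member of $\mathcal L_{t-\ell}$. By (5.5) and the choice of $\ell$, we have $\#\mathcal H_t\le n\,2^{2^{t-1}}$. A *collision* occurs if $U_tz=U_tZ_t$ for some complete observation, some $\ell<t\le T$ and some $z\in\mathcal H_t\setminus\{Z_t\}$. Each such equality has probability $2^{-2^t}$ given $Z$. So the probability of a collision is at most
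$$\sum_{\ell<t\le T}n^2\,2^{-2^{t-1}}\le Tn^2\,2^{-4nT}\le\frac1{2n}.$$

*Step 5: Identification.* We decode the blocks in the order $t=T,T-1,\dots,\ell+1$. Suppose that vectors $\hat x_u$ have been built for $t<u\le T$. Let $\hat{\mathcal L}_t$ be the set of $\nu\in\mathcal M$ such that
$$\sum_{t<u\le T}\lambda_u^2\,|\nu_u-\hat x_u|^2+\sum_{t-\ell\le u\le t}\lambda_u^2\,|\nu_u-\tilde x_u|^2+|y(\nu)-\hat y|^2\le\varepsilon^2.$$
If $z\in\mathcal Z_t$ is heavy for some member of $\hat{\mathcal L}_t$, let $\hat x_t(z)$ be the proportion of complete observations for which $U_tz=U_tZ_t$. Otherwise, let $\hat x_t(z)=0$. At the end, we output a member of $\hat{\mathcal L}_{\ell+1}$, or an arbitrary member of $\mathcal M$ if this list is empty. This rule uses only the data and $\mathcal M$.

Assume that (5.3) holds, that there is a complete observation (as on the event constructed in the proof of Lemma 5.1), and that there is no collision. We prove by downward induction that
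$$\mu\in\hat{\mathcal L}_t\subset\mathcal L_{t-\ell}\qquad\text{and}\qquad|\hat x_t-\mu_t|\le|\bar x_t-\mu_t|+n^{-1/2}.\tag{5.6}$$
Suppose that (5.6) holds at all indices greater than $t$. Then (5.3) shows that $\mu\in\hat{\mathcal L}_t$, and the triangle inequality gives $\hat{\mathcal L}_t\subset\mathcal L_{t-\ell}$. So the points which are heavy for a member of $\hat{\mathcal L}_t$ belong to $\mathcal H_t$. Since there is no collision, $\hat x_t=\bar x_t$ at these points. They include all the heavy points of $\mu$, and $\hat x_t$ vanishes elsewhere. This proves (5.6) at $t$.

For $t=\ell+1$ we get $\hat{\mathcal L}_{\ell+1}=\{\mu\}$. Hence $e_n\le1/n$ for every family in $\mathcal F$ whose $L_2$-separation is at least $6\|\varphi\|_2\,\varepsilon$. By Definition 3.2,
$$m_n(\mathcal F)\le\max\Big(3\|\varphi\|_2\,\varepsilon,\ \frac{\operatorname{diam}\mathcal F}{2\sqrt n}\Big).$$
This completes the proof of (5.1), after adjusting the constants for small $n$.

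*Step 6: Maxisets.* Suppose that $\mathcal F\subset MS(\hat f,n^{-b})$. Then $\mathcal F$ is the union of the sets
$$\mathcal F_i=\big\{f\in\mathcal F:\ \mathbb E_f\|\hat f_n-f\|_2^2\le i\,n^{-2b}\text{ for all }n\big\}.$$
They are closed in $L_1\cap L_2$, since the risk is the supremum of its truncated versions, which are continuous in $f$. By Baire's theorem, one of them has an interior point $g$ relative to $\mathcal F$. As $\mathcal F$ is convex and bounded, $(1-\theta)g+\theta\mathcal F\subset\mathcal F_i$ for some $\theta\in(0,1)$.

Given a sample from $f\in\mathcal F$, replace each observation, with probability $1-\theta$, by a draw from $g$. Compute $\hat f_n$ on the new sample. The estimator $\theta^{-1}\big(\hat f_n-(1-\theta)g\big)$ has squared risk at most $i\theta^{-2}n^{-2b}$, uniformly on $\mathcal F$. For $b>a$, this contradicts Step 2. $\square$

## Concluding remarks

For $1<p<\infty$ and densities of positive Besov regularity, the only obstruction to a polynomial rate is, up to logarithms, a pair of distant sets which cannot be tested against each other. This holds for all procedures at once, and compactness of the support plays no role. It does play a role for Fano's method: on $\mathbb R$, that method can give an almost parametric bound for a convex class which is essentially as hard as a Hölder ball.

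Our procedures are not computationally efficient, and Theorem 4.2 does not compute $\tau_n$ for a given class. We do not know whether its logarithmic factors are necessary. The folding argument fails for $p=1$, where intervals of small mass cannot be neglected. In that case Theorem 4.1 still applies to totally bounded classes.

## 6. Appendix

*Proof of Lemma 3.1.* Let $E$ be the Banach space, and let $\mathbb Q$ be a probability dominating all the laws of the data. The $\mathcal A$-valued rules form a closed bounded convex subset of the reflexive space $L_2(\mathbb Q;E)$. This set is therefore weakly compact.

For fixed $f$, the risk is a convex function of the rule. It is norm continuous by dominated convergence, and so it is weakly lower semicontinuous. The average risk is affine in the finitely supported prior. By Ky Fan's minimax theorem [10], the minimum over rules of the supremum over priors equals the supremum over priors of the minimum over rules. The latter is at most $b$. $\square$

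*Proof of Lemma 4.1.* *Step 1: Two sets.* Let $A,A'\subset\mathcal F$ be finite, nonempty and at distance at least $\delta$. They are not $n$-confusable. Take any prior on $A\cup A'$, and let $\beta\ge1/2$ be the larger of the masses of the two sets. A constant test has Bayes error $1-\beta$. If $\beta<1$, some test between the two conditional mixtures has errors adding up to less than $1/2$, so its Bayes error is at most $\beta/2$. In all cases the Bayes risk is at most $\min(1-\beta,\beta/2)\le1/3$.

By Lemma 3.1, there is a test with error at most $1/3$ under every $f\in A\cup A'$. By Hoeffding's inequality, a majority vote over $k$ independent samples has error at most $\eta=e^{-k/18}$.

*Step 2: Many sets.* Take a finitely supported prior on $\bigcup_cA_c$, and let $X$ be the $kn$ observations. Let $I$ be the index of the set containing the true density. Let $I'$ be drawn from the posterior law of $I$, independently of $I$ given $X$.

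Fix signs $s_c=\pm1$. They split the support of the prior into two sets at distance at least $\delta$, unless one of the two is empty. In either case, some test guesses $s_I$ with error at most $\eta$. Since $(I,X)$ and $(I',X)$ have the same law, this test also guesses $s_{I'}$ with error at most $\eta$. So $\mathbb P(s_I\ne s_{I'})\le2\eta$. Averaging over independent uniform signs gives $\mathbb P(I\ne I')\le4\eta$.

Thus the posterior probability vector $q$ satisfies $\mathbb E(1-q_I)\le4\eta$. We conclude by Lemma 3.1, applied to the simplex and to the loss $1-q_c$ for $f\in A_c$. $\square$

*Proof of Lemma 4.2.* Choose estimators $\hat f^{(i)}_n$ whose risk on $\mathcal G_i$ is at most $C_ir_n$. We may assume that $\|\hat f^{(i)}_n\|_p\le2\rho_i$, because replacing a larger estimate by $0$ reduces the loss. Let $d_K$ be the supremum distance between distribution functions.

The risk bound of $\hat f^{(i)}_n$ extends to every density $f\in L_p$ such that $d_K(f,\mathcal G_i)=0$. Indeed, let $g_l\in\mathcal G_i$ tend to $f$ for $d_K$. For every $j$,
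$$\|\Pi_j(g_l-f)\|_p^p\le2\,\big(2^{j+1}d_K(g_l,f)\big)^{p-1}\longrightarrow0.$$
Moreover $\|f-\Pi_jf\|_p+\sup_l\|g_l-\Pi_jg_l\|_p\to0$ as $j\to\infty$. So $g_l\to f$ in $L_p$. As all these functions are densities, the convergence also holds in $L_1$. The losses are bounded, so the risks converge.

Let $P_n$ be the empirical measure. Let $\hat\imath$ be the smallest $i\le n$ such that $\rho_i\le n$ and $d_K(P_n,\mathcal G_i)\le n^{-1/3}$. Put $\hat f_n=\hat f^{(\hat\imath)}_n$, and $\hat f_n=0$ if there is no such index.

Fix $f\in\bigcup_i\mathcal G_i$, and let $i^*$ be the first index with $d_K(f,\mathcal G_{i^*})=0$. For large $n$, the event $\{d_K(P_n,f)\le n^{-1/3}\}$ implies $\hat\imath=i^*$. By the Dvoretzky–Kiefer–Wolfowitz inequality [16], its complement has probability at most $2\exp(-2n^{1/3})$. Hence
$$\mathbb E_f\|\hat f_n-f\|_p^p\le(C_{i^*}r_n)^p+2\,(2n+\|f\|_p)^p\,e^{-2n^{1/3}}=O(r_n^p).\qquad\square$$

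*Proof of Lemma 5.1.* Let $\hat x$ be the empirical law of $m\ge1$ independent draws from a discrete law $x$. Then $\mathbb E|\hat x-x|\le m^{-1/2}$, and changing one draw moves $\hat x$ by at most $\sqrt2/m$. The bounded differences inequality [17] gives
$$\mathbb P\big(|\hat x-x|>(1+\sqrt u)\,m^{-1/2}\big)\le e^{-u},\qquad u>0.\tag{6.1}$$
The type of each observation is independent of its variable $Z$. So (6.1) applies to $\tilde x_t$ and $\bar x_t$ conditionally on the types.

We take $u=C_0\log n$ with $C_0$ large. Since $T\le n^C$, the following statements hold together with probability at least $1-1/(2n)$, for all large $n$.

- By (6.1), $|\hat y-y(\mu)|^2\le C\log n/n$.
- By Chernoff's bound, at least $n/(4J)$ observations are complete. As $J\le C\log n$, (6.1) gives $|\bar x_t-\mu_t|^2\le C\log^2n/n$ for all $t\le T$.
- Every block $t\le T$ with $nw_t\ge8u$ has at least $nw_t/2$ direct symbols, again by Chernoff's bound. As $\lambda_t^2\le w_t$, (6.1) gives $\lambda_t^2|\tilde x_t-\mu_t|^2\le C\log n/n$ for these blocks.

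For the remaining blocks, $\lambda_t^2|\tilde x_t-\mu_t|^2\le2w_t\le16u/n$. Since $\sum_t\lambda_t^2\le1/2$ and $\ell\le C\log n$, the left-hand side of (5.3) is at most $C\log^2n/n$. $\square$
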